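# Sublinear evaluation complexity of local CVaR optimization under regular input noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Risk-averse engineering design minimizes the Conditional Value-at-Risk ($\mathrm{CVaR}_\alpha$) of a blackbox whose $n$ decision variables are perturbed by noise. This paper determines, up to logarithmic factors, how the number of evaluations grows with $n$ when the risk level, a radius $r$ and a small accuracy $\varepsilon$ are fixed. The blackbox is only assumed measurable, with values in $[0,1]$. The noise has independent coordinates with a common, known, positive density of finite Fisher information. Two tasks are studied. The first is to find a design, anywhere in $\mathbb R^n$, whose risk is at most $\varepsilon$ above the minimum over a ball of radius $r$. The second is to find an $\varepsilon$-local minimizer at scale $r$ that is no worse than the starting point. Both are solved with $o(n)$ evaluations, and both require $\Omega(\sqrt n)$. The complexity is governed by a one-dimensional functional of the noise density. It is $\Theta(\sqrt n)$ for Gaussian noise and $n^{2/3}$ up to a logarithm for Laplace noise, and every exponent in $[1/2,1)$ occurs. For uniform or truncated Gaussian noise, the first task requires $\exp(\Omega(\sqrt n))$ evaluations. Only evaluations are counted: the proposed algorithm does not run in polynomial time.

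**Keywords:** Risk-averse optimization, Conditional Value-at-Risk, derivative-free optimization, evaluation complexity, chance constraints

## 1 Introduction

A manufactured part never has exactly its nominal dimensions. A design $x\in\mathbb R^n$ is therefore judged by a random loss $f(x+\xi,\xi_p)$, where $\xi$ perturbs the decision variables and $\xi_p$ gathers the other uncertainties. The measure $\mathrm{CVaR}_\alpha$ summarizes this loss. It moves from the mean to the worst case as $\alpha$ decreases from $1$ to $0$.

Audet, Bigeon, Couderc and Kokkolaras [2] observed that the noise $\xi$ regularizes the problem even when $f$ is discontinuous. Their algorithm, ROSA, makes two evaluations per iteration in any dimension, and it compares best with other methods on the largest test problems. Their work leaves three questions open.

- The cost of an iteration does not depend on $n$, but how does the total cost?
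- The convergence theorem concerns stationary points. What does it cost to reach a minimum?
- Other noise laws are mapped to a truncated Gaussian law by the Rosenblatt transformation. Does the law affect the difficulty of the problem?

The standard complexity bounds for gradient-free methods are at least linear in $n$, for convex objectives [7, 14] and for nonconvex Lipschitz objectives [9, 14]. For discontinuous objectives, the recent analyses [1, 11] establish stationarity of smoothed functions. A weaker dependence on $n$ has been obtained by assuming structure in the objective, such as a low effective dimension [5, 12] or a rapidly decaying Hessian spectrum [17]. The closest work without such structure is that of De, Mossel and Neeman [6]. Under Gaussian measure, they estimate the best correlation of an arbitrary bounded function with smooth functions of a few linear forms, using a number of queries independent of $n$. The linear forms remain implicit, whereas an optimizer must return an explicit design.

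This paper answers the three questions as $n\to\infty$, with $\alpha$, $r$ and a small $\varepsilon$ fixed. The blackbox is bounded and measurable, and the coordinates of $\xi$ are independent with a known density $q$. The first task is to match the minimum risk over a ball of radius $r$ with a design that may lie outside the ball. The second is to find an approximate local minimizer that is no worse than the starting point. Up to constant factors, the results are as follows.

| Noise density $q$ | Number of evaluations |
|---|---|
| Positive, with finite Fisher information | between $m_n/\log n$ and $m_n\log(en/m_n)$; always $\Omega(\sqrt n)$ and $o(n)$ |
| Gaussian | $\sqrt n$ |
| Proportional to $\exp(-\lvert z\rvert^p)$, with $1/2<p<3/2$ | between $n^{2/(2p+1)}$ and $n^{2/(2p+1)}\log n$ |
| Uniform or truncated Gaussian (first task) | at least $\exp(c\sqrt n)$ |

Here $m_n^{-1/2}$ is the largest mean size of a random perturbation that can be added to all coordinates without being detected through the noise. Thus, for regular noise and large $n$, an arbitrary bounded blackbox can be locally minimized with fewer evaluations than one finite-difference gradient uses. A good design need not be close to an optimal one. It is enough that the blackbox cannot tell the two apart through the noise.

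Several ingredients come from elsewhere. Undetectable perturbations are the subject of covert communication [3, 4], whose square-root law gives the Gaussian order of $m_n$. Grouping variables into randomly signed buckets is the hashing embedding of [12]. The proofs also use the median of means [13], the tensorization of maximal correlation [16], and tests against convex sets of laws in the manner of Le Cam [10].

The paper is organized as follows. Section 2 states the problem and studies $m_n$. Section 3 presents an algorithm that builds a surrogate of the loss distribution from one batch of evaluations. Section 4 analyzes it and also treats chance constraints. Section 5 proves the lower bounds and states the final result, Theorem 4. Section 6 concludes.

## 2 The theoretical properties of the input noise

This section defines the two tasks and the functional of the noise that governs their cost.

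### 2.1 The formulation of the risk-averse optimization problem

For $\alpha\in(0,1]$, the objective is

$$F(x)=\mathrm{CVaR}_\alpha\big(f(x+\xi,\xi_p)\big)=\int_0^1\min\Big\{1,\ \tfrac1\alpha\,\mathbb P\big(f(x+\xi,\xi_p)>t\big)\Big\}\,dt. \tag{1}$$

For a loss $Z\in[0,1]$, this integral equals the usual expression $\inf_t\{t+\alpha^{-1}\mathbb E(Z-t)_+\}$.

**Assumption 1.** The blackbox satisfies the following.

a. The function $f$ is jointly measurable with values in $[0,1]$. The parameter $\xi_p$ has an unknown law and is independent of $\xi$.

b. In one evaluation, the algorithm chooses $z\in\mathbb R^n$ and observes $f(z,\xi_p)$ for a fresh, unobserved copy of $\xi_p$.

**Assumption 2.** The noise satisfies the following.

a. The coordinates of $\xi$ are independent with a known density $q$, which does not depend on $n$.

b. The density $q$ is positive almost everywhere. The function $R=\sqrt q$ is locally absolutely continuous, and the Fisher information $I=4\int (R')^2$ is finite.

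Assumption 1.b reflects the setting of [2], where the algorithm simulates the input noise itself. Assumption 2.b is Shepp's condition [15] for square-summable translates of an infinite noise sequence to have equivalent laws.

The starting point is the origin. Fix $r>0$ and $\varepsilon>0$. Let $\mathcal B$ be the Euclidean ball of radius $r$ centered at $0$, and let $\mathcal K=[-r/\sqrt n,r/\sqrt n]^n$ be the inscribed cube. An algorithm returns a point $\hat x\in\mathbb R^n$. The two tasks are

$$F(\hat x)\le\inf_{y\in\mathcal X}F(y)+\varepsilon,\qquad\text{where }\mathcal X=\mathcal B\text{ or }\mathcal X=\mathcal K, \tag{G}$$

$$F(\hat x)\le F(0)\quad\text{and}\quad F(\hat x)\le\inf_{\|y-\hat x\|\le r}F(y)+\varepsilon. \tag{L}$$

Let $N_n^G(\mathcal X)$ and $N_n^L$ be the least numbers of evaluations with which an adaptive randomized algorithm succeeds with probability at least $2/3$ on every blackbox.

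The Hellinger distance is $H(q_1,q_2)=\|\sqrt{q_1}-\sqrt{q_2}\|_2$. It bounds the total variation distance. Its square is convex, is subadditive over products, and satisfies

$$H^2(q_1,q_2)\le\int\frac{(q_1-q_2)^2}{q_1+q_2}. \tag{2}$$

Let $\mathrm{cl}_K$ denote the projection onto $[-K,K]$, and write $\tilde x=\mathrm{cl}_1(x)$. For real $x$, set $q_x=q(\cdot-x)$ and $R_x=R(\cdot-x)$. The score is $S=-2R'/R$. Since $R'\in L^2$,

$$\|R_x-R\|_2\le\tfrac12\sqrt I\,|x|,\qquad \|R_x-R+\tilde xR'\|_2\le|\tilde x|\,\varpi(|\tilde x|), \tag{3}$$

where $\varpi$ is bounded, nondecreasing and tends to $0$ at $0$. In particular, $x\mapsto\mathbb E\,g(x+\xi)$ is $\frac12\sqrt I$-Lipschitz for every measurable $g:\mathbb R^n\to[0,1]$.

### 2.2 The structural properties of undetectable dithers

**Definition 1.** A *dither* in dimension $n$ is a probability law $\nu$ on $\mathbb R$ such that $nH^2(q,q*\nu)\le1$. With $\zeta\sim\nu$ and $a\in[1,2]$, set

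$$s_{n,a}=\sup_{\nu\text{ dither}}\big(\mathbb E|\tilde\zeta|^a\big)^{1/a},\qquad s_n=s_{n,1},\qquad m_n=s_n^{-2}.$$

The following consequence of dominated convergence is used twice.

($\star$) If one sequence converges in $L^2$, and another is uniformly bounded and converges locally in measure, then their product converges in $L^2$ to the product of the limits.

**Lemma 1.** *Under Assumption 2, the following hold.*

*a. Every dither satisfies $\mathbb E\tilde\zeta^2+|\mathbb E\tilde\zeta|\le C/\sqrt n$, where $C$ depends only on $q$.*

*b. $H\big(q,\tfrac12(q_x+q_{-x})\big)=o(x)$ as $x\downarrow0$.*

*Consequently $s_n\le s_{n,2}=O(n^{-1/4})$ and $\sqrt n\,s_n\to\infty$, so that $m_n=o(n)$.*

*Proof.* Let $\hat\nu$ be the characteristic function of $\nu$. Averaging $1-\cos\omega\zeta$ over $\omega\in[0,T]$ gives, with an absolute constant $C$,

$$\mathbb E\min\{1,T^2\zeta^2\}\le\frac CT\int_0^T|1-\hat\nu(\omega)|\,d\omega. \tag{4}$$

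Choose $T\le1$ such that $|\hat q|\ge1/2$ on $[0,T]$. On this interval, $|1-\hat\nu|\le2\|q-q*\nu\|_1\le4/\sqrt n$. Then (4) bounds $\mathbb E\tilde\zeta^2$. The bound on $|\mathbb E\tilde\zeta|$ follows from $|\mathbb E\sin T\zeta|\le4/\sqrt n$ and $|\sin Tx-T\tilde x|\le2\tilde x^2$.

For b, put $R^\pm=(R_x\pm R_{-x})/2$, so that $\frac12(q_x+q_{-x})=(R^+)^2+(R^-)^2$. By (3), $\|R^+-R\|_2=o(x)$ and $R^-/x$ converges in $L^2$. Moreover

$$0\le\sqrt{(R^+)^2+(R^-)^2}-R^+\le|R^-|\cdot\frac{|R^-|}{R^+}.$$

The last ratio is at most $1$, and it tends to $0$ locally in measure because $R>0$ almost everywhere. Fact ($\star$) proves b. Hence, for any fixed $M$, the uniform law on $\{\pm M/\sqrt n\}$ is a dither for large $n$. □

The order of $m_n$ depends on the smoothness of the density.

**Proposition 1.** *Let $q(z)\propto\exp(-|z|^p)$, with $1/2<p\le2$ and $p\ne3/2$. Set $\gamma_p=\max\{1/2,\ 2/(2p+1)\}$. Then Assumption 2.b holds, and for some $a\in(1,2]$ both $m_n$ and $s_{n,a}^{-2}$ are of order $n^{\gamma_p}$.*

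*Proof.* Near $0$, $|R'|$ is of order $|z|^{p-1}$, which is square integrable. This gives Assumption 2.b.

Let $0<x\le1/2$. The second difference $|q_x+q_{-x}-2q|$ is at most $Cx^p$ for $|z|\le2x$. By Taylor's formula, it is at most $Cx^2|z|^{p-2}$ for $2x<|z|\le1$. For $|z|>1$, it is at most $x^2\sup_{|z'-z|\le1/2}|q''(z')|$, and the square of this supremum divided by $q$ is integrable. By (2),

$$H^2\big(q,\tfrac12(q_x+q_{-x})\big)\le Cx^{\min\{2p+1,4\}}.$$

Thus $s_{n,a}\ge s_n\ge cn^{-\gamma_p/2}$.

For $p>3/2$, the reverse bound is Lemma 1 with $a=2$. Let $p<3/2$. The function $\hat q$ is a multiple of the symmetric $p$-stable density, which is continuous, positive and of order $|\omega|^{-p-1}$ at infinity [18]. Every dither satisfies $\|q-q*\nu\|_2^2\le4\|q\|_\infty/n$. For $T\ge1$, inequality (4), the Cauchy–Schwarz inequality and Plancherel's identity give

$$\big(\mathbb E\min\{1,T^2\zeta^2\}\big)^2\le CT^{2p+1}/n.$$

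Therefore $\mathbb P(|\zeta|>x)\le C(n^{-1/(2p+1)}/x)^{p+1/2}$ for $0<x\le1$. Integrating yields $s_{n,a}\le Cn^{-1/(2p+1)}$ for any fixed $a\in(1,p+1/2)$. □

The algorithm uses a dither to carry one sign per coordinate. Let $\nu_-$ and $\nu_+$ be the lower and upper halves of $\nu$, that is, the images under its quantile function of the uniform laws on $(0,1/2)$ and $(1/2,1)$. With $\zeta_\pm\sim\nu_\pm$, define

$$s=\tfrac12(\mathbb E\tilde\zeta_+-\mathbb E\tilde\zeta_-),\qquad\bar q=q*\nu,\qquad\bar R=\sqrt{\bar q},\qquad q*\nu_\pm=\bar q\,(1\pm\theta). \tag{5}$$

The last identity defines $\theta$. It satisfies $|\theta|\le1$ and $\int\theta\bar q=0$. The next lemma shows that choosing a half acts, to first order, like a shift by $\pm s$.

**Lemma 2.** *Under Assumption 2, consider a sequence of dithers, one for each $n$, such that $\sqrt n\,\mathbb E|\tilde\zeta|\to\infty$. Then $\frac13\mathbb E|\tilde\zeta|\le s\le\mathbb E|\tilde\zeta|$ for large $n$, and $\|\bar R\theta/s-RS\|_2\to0$.*

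*Proof.* The number $s$ is the mean distance from $\tilde\zeta$ to a median. Hence $s\le\mathbb E|\tilde\zeta|\le2s+|\mathbb E\tilde\zeta|$. By Lemma 1, this proves the first claim. It also shows that $\mathbb E\tilde\zeta^2$, $|\mathbb E\tilde\zeta|$ and $\|\bar R-R\|_2$ are all $o(s)$.

Set $M_\pm=\int(R_x-R)\,d\nu_\pm(x)$ and $D_\pm=\int(R_x-R)^2\,d\nu_\pm(x)$. Then

$$q*\nu_\pm-q=2RM_\pm+D_\pm.$$

For each $x_0\in(0,1)$, we have $\mathbb E|\tilde\zeta|\varpi(|\tilde\zeta|)\le3s\,\varpi(x_0)+C\,\mathbb E\tilde\zeta^2/x_0$. The left side is therefore $o(s)$. By (3), in $L^2$,

$$M_+-M_-=sRS+o(s),\qquad M_++M_-=o(s).$$

The function $D=(D_++D_-)/2$ equals $\bar q-q-R(M_++M_-)$. Hence

$$0\le\frac D{\bar R+R}\le|\bar R-R|+|M_++M_-|,$$

and the right side is $o(s)$ in $L^2$. On the set $\{\bar R\ge R/2\}$,

$$\Big|\bar R\theta-\frac R{\bar R}(M_+-M_-)\Big|\le\frac D{\bar R}\le\frac{3D}{\bar R+R}.$$

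Outside this set, $|\bar R\theta|\le\bar R\le|R-\bar R|$. Finally, $(R/\bar R)\mathbf 1_{\{\bar R\ge R/2\}}$ is bounded by $2$ and tends to $1$ locally in measure. Fact ($\star$) completes the proof. □

## 3 A dithered surrogate for Conditional Value-at-Risk optimization

The algorithm compares a finite but very large family of candidate designs. Typical candidates are far apart, so evaluations made around one of them cannot be reweighted to assess another. The algorithm therefore runs an auxiliary experiment whose samples serve for all candidates at once.

### 3.1 The dithered surrogate algorithm

The main parameter is a small constant $\kappa\in(0,1)$ with $\kappa r\le1/4$.

**Assumption 3.** The dithers used by the algorithm satisfy $nH^2(q,\bar q)\le\kappa^2$ and $\sqrt n\,\mathbb E|\tilde\zeta|\to\infty$.

Such dithers exist. Take a dither $\nu^0$ that attains at least half of $s_n$, and set $\nu=\kappa^2\nu^0+(1-\kappa^2)\delta_0$. By convexity of $H^2$ and Lemma 2, for large $n$,

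$$\kappa^2s_n/6\le s\le s_n. \tag{6}$$

A few coordinates need shifts that are too large for the dither. Their likelihood ratios are replaced by bounded ones.

**Lemma 3.** *Under Assumptions 2 and 3, there is a constant $K_1=K_1(q,r,\kappa)$ with the following property. For large $n$ and $0<|x|\le r$, there is a probability density $\bar q(1+\varrho_x)$ such that*

$$|\varrho_x|\le K_1|x|,\qquad H\big(q_x,\bar q(1+\varrho_x)\big)\le2\kappa|x|+K_1/\sqrt n.$$

*Proof.* By (3), the functions $D_x=(R_x-R)/|x|$ form a relatively compact subset of $L^2$. The maps $D\mapsto D-R\,\mathrm{cl}_{K_0}(D/R)$ are $1$-Lipschitz on $L^2$ and tend to $0$ pointwise as $K_0\to\infty$. They therefore converge uniformly on that subset. Fix $K_0$ so that their norm on it is at most $\kappa$.

Set $B_x=1+|x|\,\mathrm{cl}_{K_0}(D_x/R)$, which is nonnegative. Then, for large $n$,

$$\|R_x-\bar RB_x\|_2\le\kappa|x|+(1+K_0r)/\sqrt n\le1/2.$$

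Define $1+\varrho_x=B_x^2/\|\bar RB_x\|_2^2$. Normalization at most doubles the distance above. Both $B_x^2$ and $\|\bar RB_x\|_2^2$ are within $K_0(2+K_0r)|x|$ of $1$, and the latter is at least $1/4$. This bounds $\varrho_x$. □

Let $K$ be a second constant, chosen in Section 4. Set

$$d=\Big\lceil\frac{r^2}{\kappa^2s^2}\Big\rceil,\qquad k=\Big\lceil\frac{r^2}{\kappa^4s^2}\Big\rceil,\qquad\mathcal W=\mathcal B\cap\kappa^2s\,\mathbb Z^n,$$

$$\beta=4Ks,\qquad\varphi=\frac1{4K}\Big(\mathrm{cl}_K(S)-\int\mathrm{cl}_K(S)\,\bar q\Big).$$

Thus $|\varphi|\le1/2$ and $\int\varphi\bar q=0$. Also $\beta\le1$ for large $n$.

---

**Algorithm 1. Dithered surrogate**

1. *Buckets.* For $i=1,\dots,n$, draw $b(i)\in\{1,\dots,d\}$ and $\eta_i\in\{\pm1\}$, all independent and uniform.

2. *Candidates.* For $\pi=(\sigma,w)\in\mathcal C=\{\pm1\}^d\times\mathcal W$, put $v_i=\sigma_{b(i)}\eta_i$. The random design $X^\pi$ has independent coordinates: $X_i^\pi=w_i$ if $w_i\ne0$, and $X_i^\pi\sim\nu_{v_i}$ otherwise. Put $\ell_i^\pi=\varrho_{w_i}-v_i\theta$ if $w_i\ne0$, and $\ell_i^\pi=0$ otherwise.

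3. *Evaluations.* Repeat independently $N$ times. Draw $u$ uniformly in $\{\pm1\}^d$. Given $u$, draw independent $z_i$ with densities $\bar q(1+u_{b(i)}\eta_i\varphi)$. Evaluate $f(z,\xi_p)$.

4. *Surrogate.* For a measurable function $h$ with values in $[0,1]$, let $\hat P_\pi(h)$ be the median of means of the $N$ values of $h(f(z,\xi_p))\,W_\pi$, where
$$W_\pi=\prod_{j=1}^d(1+\beta\sigma_ju_j)\ \prod_{i=1}^n\Big(1+\frac{\ell_i^\pi(z_i)}{1+u_{b(i)}\eta_i\varphi(z_i)}\Big).$$

---

The surrogate estimates

$$P_\pi(h)=\mathbb E\big[h(f(X^\pi+\xi,\xi_p))\mid b,\eta\big].$$

For $w\in\mathcal W$, the integer vector $w/(\kappa^2s)$ has $\ell_1$ norm at most $k$. Hence $w$ has at most $k$ nonzero coordinates, and $|\mathcal W|\le\binom{2n+k}k$. For large $n$, this gives

$$\log|\mathcal C|\le C\,s^{-2}\log(ens^2). \tag{7}$$

### 3.2 Practical considerations

The evaluation points do not depend on $f$ or $h$. They can be run in parallel and reused for several risk levels and outputs.

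Lemma 1.b also allows Assumption 3 to be met by a uniform law on two points $\pm s$. For the densities of Proposition 1, this choice loses only a constant factor in $s$. The designs $X^\pi$ are then deterministic given $(b,\eta)$, and each lies within $s=O(n^{-1/4})$ of $\mathcal B$ in the maximum norm.

The method saves evaluations only. The surrogate is minimized by exhaustive search over $\mathcal C$, and the constants given by the proof are at least exponential in $1/(\alpha\varepsilon)$.

## 4 Complexity analysis of the dithered surrogate algorithm

Assumptions 2 and 3 hold in this section. The argument has three parts.

- Proposition 2 shows that each design in $\mathcal B$ is imitated by a candidate.
- Proposition 3 shows that the auxiliary experiment represents all candidates correctly.
- Theorem 1 combines them with the sampling error.

Set $\tau=2s\sqrt I$. Norms and inner products without a subscript are taken with respect to products of $\bar q$. By Lemma 2, $\|\theta\|\le\tau\le1/2$ for large $n$. For a set $A$ of coordinates, write $\theta^A=\prod_{i\in A}\theta(z_i)$, and use the same notation for other products. Finally, put $g(z)=\mathbb E\,h(f(z,\xi_p))$.

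### 4.1 Approximation by candidates

**Proposition 2.** *For large $n$ and every $y\in\mathcal B$, there is a random candidate $\pi(y)$, constructed without reference to $f$ or $h$, such that*

$$\mathbb E\,\big|P_{\pi(y)}(h)-\mathbb E\,g(y+\xi)\big|\le(2+7r\sqrt I)\,\kappa.$$

*If $\|y\|_\infty\le\kappa s$, this candidate has $w=0$.*

*Proof.* Let $J=\{i:|y_i|>\kappa s\}$. On $J$, obtain $w_i$ by rounding $y_i$ toward zero in $\kappa^2s\mathbb Z$. Set $w_i=0$ elsewhere. Then $w\in\mathcal W$ has support $J$. Since $|J|\le r^2/(\kappa s)^2$, the rounding error has norm at most $\kappa r$. It changes $\mathbb E\,g(y+\xi)$ by at most $\kappa r\sqrt I/2$.

Let $B_j=\{i\notin J:b(i)=j\}$, and define

$$U_j(v)=\frac1s\sum_{i\in B_j}y_iv_i,\qquad T_j=\mathrm{cl}_{1/2}(U_j),\qquad V_j=\frac1{s^2}\sum_{i\in B_j}y_i^2.$$

Given $(b,\eta)$, draw independent signs $\sigma_j$ with means $T_j(\eta)$, and set $\pi(y)=(\sigma,w)$. The function $T_j$ is odd. Hence, given $b$, the blocks $(v_i)_{i\in B_j}$ are independent, with densities $1+T_j$ relative to the uniform law.

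Let $Z=X^{\pi(y)}+\xi$, so that $P_{\pi(y)}(h)=\mathbb E[g(Z)\mid b,v]$. For a function $G$ on a block of signs, define

$$\mathcal TG(z)=\mathbb E_{v\text{ uniform}}\Big[G(v)\prod_i\big(1+v_i\theta(z_i)\big)\Big].$$

This is an averaging operator. It maps $v^A$ to $\theta^A$, and the functions $\theta^A$ are orthogonal. Its norm on centered functions is thus at most $\tau$. Given $b$, block $j$ of $Z$ has density $1+\mathcal TT_j\in[1/2,3/2]$ relative to the product of $\bar q$.

*Variance.* If the signs of a block were uniform, conditional expectation given them would be the adjoint of $\mathcal T$. It would multiply variances by at most $\tau^2$. Both actual marginal densities lie in $[1/2,3/2]$, so the actual factor is at most $3\tau^2$.

Each block operator preserves constants and centered functions. Their tensor product therefore has the same bound on centered functions. The coordinates in $J$ are independent of $v$. It follows that

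$$\mathrm{Var}\big(P_{\pi(y)}(h)\mid b\big)\le3\tau^2.$$

*Mean.* We compare $1+\mathcal TT_j$ with the density $\Pi_j=\prod_{i\in B_j}(1+y_i\theta(z_i)/s)$. Since $\tau^2V_j\le4Ir^2$,

$$\|\Pi_j-1-\mathcal TU_j\|^2\le e^{\tau^2V_j}-1-\tau^2V_j\le C\tau^4V_j^2.$$

The function $U_j-T_j$ is centered, and $|U_j-T_j|\le U_j^2/2$. Under uniform signs, $\mathbb EU_j^4\le3V_j^2$. Thus

$$\|\mathcal T(U_j-T_j)\|^2\le\tfrac34\tau^2V_j^2.$$

For large $n$, we obtain $\|\Pi_j-1-\mathcal TT_j\|^2\le\tau^2V_j^2$. By (2), the squared Hellinger distance between the two block laws is at most $2\tau^2V_j^2$. Averaging over $b$ gives

$$\mathbb E\sum_j2\tau^2V_j^2\le\frac{2\tau^2}{s^4}\Big(\frac{r^4}d+\kappa^2s^2r^2\Big)\le16I\kappa^2r^2.$$

It remains to compare $\bar q(1+y_i\theta/s)$ with $q_{y_i}$ for $i\notin J$. Here $|y_i\theta/s|\le\kappa$, and $|\sqrt{1+x}-1-x/2|\le x^2$ on $[-1,1]$. Lemma 2 and (3) give, uniformly in $|y_i|\le\kappa s$,

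$$H\big(\bar q(1+y_i\theta/s),q_{y_i}\big)\le\frac\kappa{\sqrt n}+|y_i|\big(2\kappa\sqrt I+o(1)\big).$$

The two products over $i\notin J$ are therefore at distance at most $\kappa+2\kappa r\sqrt I+o(1)$. The total error is at most

$$\tfrac12\kappa r\sqrt I+\sqrt3\,\tau+4\kappa r\sqrt I+\kappa+2\kappa r\sqrt I+o(1).$$

Since $\tau\to0$, this proves the claim. □

### 4.2 Analysis of the auxiliary experiment

Let $\sigma\in\{\pm1\}^d$, and let $\ell=(\ell_i)$ be a family of centered functions in $L^2(\bar q)$. Define

$$Q(\sigma,\ell)=\Big\langle g,\prod_i\big(1+\ell_i+\sigma_{b(i)}\eta_i\theta\big)(z_i)\Big\rangle,$$

$$Q'(\sigma,\ell)=\mathbb E_u\Big\langle g,\prod_i\big(1+\ell_i+u_{b(i)}\eta_i\varphi\big)(z_i)\Big\rangle.$$

In the second expression, the $u_j$ are independent signs with means $\beta\sigma_j$.

The first quantity describes a candidate and the second describes the reweighted experiment. The underlying measures need not be close in total variation. The next result shows that a function $g$ fixed before $(b,\eta)$ nevertheless cannot separate them.

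**Proposition 3.** *Suppose that $\|\theta\|\le1/2$, $\|\varphi\|\le1/2$ and $\max\{\|\theta\|,\beta\|\varphi\|\}\le\tau$. For every $\Lambda\ge0$,*

$$\mathbb E_{b,\eta}\ \sup_{\sigma,\ \sum_i\|\ell_i\|^2\le\Lambda}\ |Q(\sigma,\ell)-Q'(\sigma,\ell)|^2\le e^{4d\tau^2+4\Lambda}\Big(\frac{\|\theta-\beta\varphi\|^2}{\tau^2}+\frac2d\Big).$$

*Proof.* Let $g=\sum_Eg_E$ be the Hoeffding decomposition under the product of $\bar q$. The function $g_E$ depends on the coordinates in $E$ and is centered in each of them, and $\sum_E\|g_E\|^2\le1$.

For a set $A$ of coordinates, let $O(A)$ be the set of buckets that contain an odd number of its elements. Put $\Delta_A=\theta^A-\beta^{|O(A)|}\varphi^A$. Expanding the products gives

$$Q-Q'=\sum_{A\cap B=\emptyset}\sigma^{O(A)}\eta^A\,\langle g_{A\cup B},\Delta_A\,\ell^B\rangle=\sum_{O,B}\sigma^O\langle C_{O,B},\ell^B\rangle,$$

where

$$C_{O,B}=\sum_{A:\ O(A)=O,\ A\cap B=\emptyset}\eta^A\int g_{A\cup B}\,\Delta_A\prod_{i\in A}\bar q(z_i)\,dz_i.$$

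The functions $C_{O,B}$ depend on neither $\sigma$ nor $\ell$. Moreover

$$\sum_{O,B}(4\tau^2)^{|O|}4^{|B|}\|\ell^B\|^2\le e^{4d\tau^2+4\Lambda}.$$

By the Cauchy–Schwarz inequality, the supremum is at most $e^{4d\tau^2+4\Lambda}\,\Sigma$, where

$$\Sigma=\sum_{O,B}(4\tau^2)^{-|O|}4^{-|B|}\|C_{O,B}\|^2.$$

The monomials $\eta^A$ are orthonormal, so

$$\mathbb E_\eta\Sigma\le\sum_{A\cap B=\emptyset}4^{-|B|}(4\tau^2)^{-|O(A)|}\,\|\Delta_A\|^2\,\|g_{A\cup B}\|^2.$$

If $b$ is injective on $A$, then $|O(A)|=|A|$, and telescoping gives $\|\Delta_A\|\le|A|\tau^{|A|-1}\|\theta-\beta\varphi\|$. In all cases,

$$\|\Delta_A\|\le2\,\tau^{|O(A)|}\,2^{-(|A|-|O(A)|)}.$$

Injectivity fails with probability at most $|A|^2/(2d)$. Therefore

$$\mathbb E_b\big[(4\tau^2)^{-|O(A)|}\|\Delta_A\|^2\big]\le4^{-|A|}|A|^2\Big(\frac{\|\theta-\beta\varphi\|^2}{\tau^2}+\frac2d\Big).$$

Group the terms by $E=A\cup B$. The result follows from

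$$4^{-|E|}\sum_{A\subseteq E}|A|^2=2^{-|E|-2}|E|(|E|+1)\le1.\qquad\square$$

### 4.3 Upper bounds

The next theorem applies to blackboxes with values in any measurable space, since only $h\circ f$ is used.

**Theorem 1.** *Let Assumptions 1.b and 2 hold, and fix $r>0$ and $\delta\in(0,1)$. There are constants $\kappa$, $K$ and $C$ with the following property. For dithers satisfying Assumption 3 and for large $n$, Algorithm 1 can be run with $N\le Cs^{-2}\log(ens^2)$ so that, for every measurable $f$ and every measurable $h$ with values in $[0,1]$:*

*a. With probability at least $1-\delta$, $\max_{\pi\in\mathcal C}|\hat P_\pi(h)-P_\pi(h)|\le\delta$.*

*b. For each $y\in\mathcal B$, with probability at least $1-\delta$, $|P_{\pi(y)}(h)-\mathbb E\,h(f(y+\xi,\xi_p))|\le\delta$.*

*If b is required only for $\|y\|_\infty\le\kappa s$, one may take $\mathcal W=\{0\}$ and $N\le Cs^{-2}$.*

*Proof.* Choose $\kappa$ such that $(2+7r\sqrt I)\kappa\le\delta^2$ and $3\kappa r\le\delta/3$. Proposition 2 and Markov's inequality give b. For a, three errors must be bounded.

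*Truncation.* The number $Q(\sigma,\ell^\pi)$ is obtained from $P_\pi(h)$ by replacing $q_{w_i}$ with $\bar q(1+\varrho_{w_i})$ on the support of $w$. Since $k=o(n)$, Lemma 3 gives, for large $n$,

$$|P_\pi(h)-Q(\sigma,\ell^\pi)|\le\big(8\kappa^2r^2+2K_1^2k/n\big)^{1/2}\le3\kappa r\le\delta/3.$$

*Auxiliary experiment.* We have $d\tau^2\le4I(r^2\kappa^{-2}+1)$ and

$$\sum_i\|\ell_i^\pi\|^2\le2K_1^2r^2+2k\tau^2\le\Lambda:=2K_1^2r^2+8I(r^2\kappa^{-4}+1).$$

Neither bound depends on $K$ or $n$. Centering is an orthogonal projection, so Lemma 2 gives

$$\frac{\|\theta-\beta\varphi\|}s\le\Big\|\frac\theta s-\mathrm{cl}_K(S)\Big\|\le\|R\,(S-\mathrm{cl}_K(S))\|_2+o(1).$$

For the same reason, $\beta\|\varphi\|\le s(\sqrt I+o(1))\le\tau$. The norm on the right of the display tends to $0$ as $K\to\infty$, and $d\to\infty$ with $n$. Fix $K$ so that the bound of Proposition 3 is at most $\delta^3/18$ for large $n$. Then, with probability at least $1-\delta/2$,

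$$\max_\pi|Q(\sigma,\ell^\pi)-Q'(\sigma,\ell^\pi)|\le\delta/3.$$

*Sampling.* Given $(b,\eta)$, the variable $h(f(z,\xi_p))W_\pi$ has mean $Q'(\sigma,\ell^\pi)$. Since $|\varphi|\le1/2$ and the $\ell_i^\pi$ are centered, its second moment is at most

$$(1+\beta^2)^d\prod_i(1+2\|\ell_i^\pi\|^2)\le M:=\exp\big(16K^2(r^2\kappa^{-2}+1)+2\Lambda\big).$$

By Chebyshev's inequality, the mean of $\lceil36M/\delta^2\rceil$ samples is within $\delta/3$ of its expectation with probability at least $3/4$. Take the median of $\lceil8\log(2|\mathcal C|/\delta)\rceil$ such means. By Hoeffding's inequality and a union bound, all candidates have error at most $\delta/3$ with probability at least $1-\delta/2$.

The bound on $N$ follows from (7). When $\mathcal W=\{0\}$, it follows from $|\mathcal C|=2^d$. □

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $r$, $\alpha$ and $\varepsilon$. There is a constant $C$ such that, for large $n$,*

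$$\max\{N_n^G(\mathcal B),N_n^L\}\le C\,m_n\log(en/m_n),\qquad N_n^G(\mathcal K)\le C\,m_n.$$

*If $q$ is Gaussian, then $\max\{N_n^G(\mathcal B),N_n^L\}\le C\sqrt n$.*

*Proof.* Use the dither of (6).

*Task (G).* Fix $y\in\mathcal X$ with $F(y)\le\inf_{\mathcal X}F+\varepsilon/4$. Let $h_t=\mathbf 1_{(t,1]}$ and $L=\lceil16/\varepsilon\rceil$. Define

$$\Phi(\pi)=\int_0^1\min\{1,P_\pi(h_t)/\alpha\}\,dt,\qquad\hat\Phi(\pi)=\frac1L\sum_{l=1}^L\min\{1,\hat P_\pi(h_{l/L})/\alpha\}.$$

Let $\hat\pi$ minimize $\hat\Phi$. The integrands in $\Phi$ and in (1) are monotone, so their Riemann sums have error at most $1/L$. Apply Theorem 1 to the $L$ thresholds, with $\delta\le\alpha\varepsilon/24$. With probability at least $1-2L\delta$,

$$\Phi(\hat\pi)\le F(y)+2/L+3\delta/\alpha\le F(y)+\varepsilon/4.$$

By Jensen's inequality in (1), a fresh draw of $X^{\hat\pi}$ has expected risk at most $\Phi(\hat\pi)$. By Markov's inequality, its risk is at most $\Phi(\hat\pi)+\varepsilon/4$ with probability at least $\varepsilon/(4+\varepsilon)$. Make a constant number of such draws, estimate their risks within $\varepsilon/8$ by direct simulation, and return the best one. This uses a number of evaluations independent of $n$.

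Task (G) is thus solved, and the failure probability can be made smaller than any fixed constant. For $\mathcal X=\mathcal K$, we have $r/\sqrt n\le\kappa s$ for large $n$, so the last assertion of Theorem 1 applies.

*Gaussian noise.* After translation and scaling, $q\propto e^{-z^2}$ and $s$ is of order $n^{-1/4}$. Apply the algorithm to $f(Uz,\xi_p)$, where $U$ is a uniformly random orthogonal matrix. The new objective is $F(Ux)$. The vector $U^\top y$ is uniform on a sphere of radius at most $r$. Hence $\|U^\top y\|_\infty=O(\sqrt{\log n/n})\le\kappa s$ with probability tending to $1$, and $\mathcal W=\{0\}$ suffices.

*Task (L).* Start from $x=0$. Solve (G) on $x+\mathcal B$ with accuracy $\varepsilon/4$, and call the result $x'$. Estimate $F(x)-F(x')$ within $\varepsilon/4$. If the estimate exceeds $\varepsilon/2$, replace $x$ by $x'$ and repeat. Otherwise return $x$.

When all these calls succeed, each move lowers $F$ by more than $\varepsilon/4$. The number of rounds may therefore be capped at $\lceil4/\varepsilon\rceil+1$. At termination,

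$$F(x)\le F(x')+3\varepsilon/4\le\inf_{x+\mathcal B}F+\varepsilon.$$

A union bound over the rounds completes the proof. □

The same batch of evaluations handles chance constraints, which [2] proposes as future work.

**Corollary 1.** *Under Assumptions 1 and 2, fix $r$, $\alpha$ and $\varepsilon$. Suppose that each evaluation also returns a fixed number of measurable constraint values $f_1,\dots,f_l$. Let $\mathcal X$ be the set of $y\in\mathcal B$ with $\mathbb P(f_j(y+\xi,\xi_p)>0)\le p_j$ for all $j$, and suppose that it is nonempty. Then $o(n)$ nonadaptive evaluations yield, with probability at least $2/3$, a design $\hat x\in\mathbb R^n$ such that*

$$F(\hat x)\le\inf_{\mathcal X}F+\varepsilon,\qquad\mathbb P(f_j(\hat x+\xi,\xi_p)>0\mid\hat x)\le p_j+\varepsilon\quad\text{for all }j.$$

*Proof.* Use a two-point dither with $ns^2\to\infty$, as allowed by Lemma 1.b. The candidates are then deterministic, and $s^{-2}\log(ens^2)=o(n)$. Apply Theorem 1, with $\delta$ small, to the thresholds above and to the $l$ failure indicators.

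Minimize $\hat\Phi$ over the candidates whose estimated failure probabilities are at most $p_j+2\delta$. With probability at least $1-2(L+l)\delta$, these candidates have failure probabilities at most $p_j+3\delta$, and they include $\pi(y)$ for a fixed nearly optimal $y\in\mathcal X$. The risk is bounded as in Theorem 2. □

## 5 Lower bounds and comparison of noise laws

Section 5.1 treats densities that satisfy Assumption 2. Section 5.2 treats densities with hard edges. Section 5.3 collects the results. The notation of Algorithm 1 is no longer used.

### 5.1 Regular noise

The hard blackbox rewards progress along a hidden direction. It also raises an alarm when the design moves by more than a dither allows. A single alarm detects all such designs.

**Lemma 4.** *Let $a\in[1,2]$ and $L\ge1$, and set*

$$\mathcal G=\Big\{x\in\mathbb R^n:\ \frac1n\sum_i|\tilde x_i|^a\le L\,s_{n,a}^a\Big\}.$$

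*There is a measurable set $\mathcal E\subseteq\mathbb R^n$ such that $\Gamma(x)=\mathbb P(x+\xi\in\mathcal E)$ satisfies $\Gamma(0)\le16/L$, and $\Gamma(x)\ge1-16/L$ for all $x\notin\mathcal G$.*

*Proof.* Let $\mathcal Q$ be the convex set of densities $q*\nu$ with $\mathbb E|\tilde\zeta|^a>Ls_{n,a}^a$. If it is empty, take $\mathcal E=\emptyset$. Every $q'\in\mathcal Q$ satisfies $nH^2(q,q')>L$. Otherwise $L^{-1}\nu+(1-L^{-1})\delta_0$ would be a dither that contradicts the definition of $s_{n,a}$.

For $\chi$ in the unit ball of $L^\infty$, define

$$J(\chi,q')=2\int\chi\,(q'-q)-\int\chi^2(q+q').$$

Its maximum over $\chi$ is $\int(q'-q)^2/(q+q')$, which is at least $L/n$ by (2). The unit ball is convex and weak-star compact. The function $J$ is concave and upper semicontinuous in $\chi$, and affine in $q'$. Under these conditions, Fan's minimax theorem [8] gives $\max_\chi\inf_{q'}J=\inf_{q'}\max_\chi J$. Hence one function $\chi$ satisfies $nJ(\chi,q')\ge L$ for all $q'\in\mathcal Q$.

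Put $G(q')=n\int\chi(q'-q)$ and $G_*=\inf_{\mathcal Q}G$. Then $G_*\ge L/2$. Consider the statistic

$$\Psi(z)=\sum_i\chi(z_i)-n\int\chi q.$$

At $z=\xi$, it has mean $0$ and variance at most $2G_*$. If $x\notin\mathcal G$, then $q'=n^{-1}\sum_iq_{x_i}$ belongs to $\mathcal Q$, and $\Psi(x+\xi)$ has mean $G(q')$ and variance at most $2G(q')$. Chebyshev's inequality proves the lemma for $\mathcal E=\{\Psi>G_*/2\}$. □

**Theorem 3.** *Under Assumptions 1 and 2, there are positive constants $\varepsilon_0$, $c$ and $n_0$, depending only on $q$ and $r$, such that*

$$\min\{N_n^G(\mathcal K),N_n^L\}\ge\frac{c\,(a-1)}{\alpha\,s_{n,a}^2}$$

*for all $n\ge n_0$, $\varepsilon\le\varepsilon_0$, $\alpha\in(0,1]$ and $a\in(1,2]$.*

*Proof.* Choose $z_0$ so that $\mu(x)=\mathbb E\tanh(x+\xi_1-z_0)$ vanishes at $0$. Then $0<\mu'\le1$, $|\mu''|\le1$ and $|\mu(x)|\le|\tilde x|$. Set

$$r_0=\min\{r,1\},\quad\Delta=r_0\,\mu'(0),\quad\lambda=\frac\Delta{20},\quad\gamma=\frac{\lambda\Delta}{50},\quad\varepsilon_0=\frac{\lambda\Delta}{16}.$$

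Apply Lemma 4 with $L=16/\gamma$. For $u\in\{\pm1\}^n$, define

$$Y_u(z)=\frac1{\sqrt n}\sum_iu_i\tanh(z_i-z_0),\qquad g_u(z)=\frac14+\frac12\mathbf 1_{\mathcal E}(z)-\frac18\,\mathrm{cl}_1(\lambda Y_u(z)).$$

The values of $g_u$ lie in $[1/8,7/8]$. Let $\xi_p$ be uniform on $[0,1]$, and let $f_u(z,\xi_p)=\mathbf 1\{\xi_p\le\alpha g_u(z)\}$. By (1), the risk is $F_u(x)=\mathbb E\,g_u(x+\xi)$.

The variable $Y_u(x+\xi)$ has mean $\bar Y_u(x)=n^{-1/2}\sum_iu_i\mu(x_i)$ and variance at most $1$. Since $|t-\mathrm{cl}_1(t)|\le t^2/4$,

$$\Big|F_u(x)-\frac14-\frac12\Gamma(x)+\frac\lambda8\bar Y_u(x)\Big|\le\frac{\lambda^2}{32}\big(1+\bar Y_u(x)^2\big). \tag{8}$$

Let $u$ be uniform, and suppose that an algorithm uses $N<c(a-1)/(\alpha s_{n,a}^2)$ evaluations. All $o(1)$ terms below are uniform in $a$ and $\alpha$, because $s_n\le s_{n,a}\le s_{n,2}$.

*Step 1: removal of $\alpha$.* An evaluation can be simulated by tossing a coin of bias $\alpha$ and, only on success, drawing a Bernoulli variable of mean $g_u(z)$. With probability at least $0.99$, at most $M=\lfloor100\alpha N\rfloor$ draws are needed.

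After fixing the internal randomness, it suffices to consider a deterministic algorithm that makes $M$ draws. We show that it succeeds with probability at most $0.01+o(1)$. Note that $M\le100c\,m_n=o(n)$. Let $\mathcal H$ be the sequence of answers and $\hat x$ the output.

*Step 2: the output makes little progress.* Let $e_i=\mathbb E[u_i\mid\mathcal H,(u_j)_{j\ne i}]$. Let $\mathcal L_i$ be the log-likelihood ratio of $\mathcal H$ under $u$ against $u$ with sign $i$ reversed. Then $|e_i|=|\tanh(\mathcal L_i/2)|\le|\mathcal L_i|$.

Reversing one sign changes $g_u$ by at most $1/(4\sqrt n)$. Given $u$, the variable $\mathcal L_i$ is therefore a sum of $M$ increments bounded by $2/\sqrt n$, with conditional means in $[0,1/n]$. Put $a'=a/(a-1)$. Azuma's inequality and $M\le n$ give, with an absolute constant $C$,

$$(\mathbb E|e_i|^{a'})^{1/a'}\le C\sqrt{a'M/n}.$$

Write $\bar Y=\bar Y_u(\hat x)$ and $\mu_i=\mu(\hat x_i)$. In the $i$th term of

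$$\bar Y\,\mathrm{cl}_1(\bar Y)=\sum_in^{-1/2}u_i\mu_i\,\mathrm{cl}_1(\bar Y),$$

replace $\bar Y$ by $\bar Y-u_i\mu_i/\sqrt n$. This changes the term by at most $\mu_i^2/n$. The new factor is determined by $\mathcal H$ and $(u_j)_{j\ne i}$. Conditioning and then applying Hölder's inequality gives

$$\mathbb E\big[\mathbf 1_{\hat x\in\mathcal G}\,\bar Y\,\mathrm{cl}_1(\bar Y)\big]\le\mathbb E\Big[\mathbf 1_{\hat x\in\mathcal G}\sum_i\Big(\frac{|e_i||\mu_i|}{\sqrt n}+\frac{\mu_i^2}n\Big)\Big]\le CL\,s_{n,a}\sqrt{a'M}+L\,s_{n,a}.$$

The right side is at most $CL\sqrt{200c}+o(1)$. The integrand on the left is nonnegative, and it is at least $\gamma^2$ when $\hat x\in\mathcal G$ and $|\bar Y|>\gamma$. For $c$ small enough,

$$\mathbb P\big(\hat x\in\mathcal G,\ |\bar Y_u(\hat x)|>\gamma\big)\le0.01+o(1). \tag{9}$$

*Step 3: the hidden move does not raise the alarm.* Let $y_u=r_0u/\sqrt n\in\mathcal K$, and fix $x\in\mathbb R^n$. By Lemma 1.b, $\mathbb E_u\Gamma(x+y_u)=\Gamma(x)+o(1)$, uniformly in $x$.

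Let $\vartheta=\gamma^2/(9I)$. By (3), changing at most $\vartheta n$ signs of $u$ changes $\Gamma(x+y_u)$ by at most $\gamma/3$. On the discrete cube, the Hamming $\vartheta n$-neighborhood of a set of measure at least $1/2$ has measure at least $1-e^{-\vartheta^2n/2}$. Thus $\Gamma(x+y_u)$ is within $\gamma/3$ of its median, except with probability $2e^{-\vartheta^2n/2}$. The median is in turn within $\gamma/3+o(1)$ of the mean.

The algorithm has at most $2^M=e^{o(n)}$ possible outputs. By a union bound, with probability $1-o(1)$,

$$\Gamma(x+y_u)\le\Gamma(x)+\gamma\qquad\text{for }x=0\text{ and for }x=\hat x. \tag{10}$$

*Step 4: conclusion.* If $\hat x\notin\mathcal G$, then $F_u(\hat x)-F_u(0)\ge1/4-\gamma>\varepsilon_0$, so both tasks fail.

Suppose now that $\hat x\in\mathcal G$, that $|\bar Y_u(\hat x)|\le\gamma$, and that (10) holds. For $x\in\mathcal G$, we have $n^{-1}\sum_i|\tilde x_i|\le Ls_{n,a}=o(1)$. Taylor's formula then gives

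$$\bar Y_u(x+y_u)-\bar Y_u(x)=\frac{r_0}n\sum_i\mu'(x_i)+O(n^{-1/2})=\Delta+o(1).$$

Let $x'$ be either $y_u$ or $\hat x+y_u$. For large $n$,

$$\Gamma(x')\le\Gamma(\hat x)+2\gamma,\qquad\bar Y_u(x')-\bar Y_u(\hat x)\ge\Delta-2\gamma,\qquad|\bar Y_u(x')|\le2.$$

By (8),

$$F_u(\hat x)-F_u(x')\ge\frac\lambda8(\Delta-2\gamma)-\frac{5\lambda^2}{16}-\gamma>\varepsilon_0.$$

The choice $x'=y_u$ contradicts (G), and the choice $x'=\hat x+y_u$ contradicts (L). By (9) and (10), the success probability is at most $0.01+o(1)$. □

**Remark 1.** The freedom to leave the ball in (G) is necessary for a sublinear cost. Suppose that $\hat x$ must lie in $\mathcal B$. Take $\mathcal E=\emptyset$, and run Step 2 with $a=2$ and $\sum_i\mu_i^2\le r^2$. Its bound becomes $Cr\sqrt{M/n}+r^2/n$. Comparison with $y_u$ then shows that $\Omega(n/\alpha)$ evaluations are needed.

### 5.2 Noise with hard edges

Uniform and truncated Gaussian laws do not satisfy Assumption 2.b, and their complexity is of a different order.

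**Proposition 4.** *Let Assumptions 1 and 2.a hold. Suppose that $q$ vanishes outside a fixed interval $[-B,B]$ and is at least $q_0>0$ on it. Fix $r$, $\alpha$ and $\varepsilon\le1/3$. Then $N_n^G(\mathcal K)\ge\exp(c\sqrt n)$ for some $c>0$ and all large $n$, even for deterministic blackboxes.*

*Proof.* Let $k=\lfloor q_0r\sqrt n/2\rfloor$. For $u\in\{\pm1\}^n$, set $f_u(z)=0$ if at least $k$ coordinates satisfy $|z_i|>B$ and every such coordinate has sign $u_i$. Set $f_u(z)=1$ otherwise.

At the design $ru/\sqrt n$, each coordinate leaves $[-B,B]$ with probability at least $q_0r/\sqrt n$, and only in the direction $u_i$. By Chernoff's bound, the risk of this design tends to $0$. Success therefore requires $F_u(\hat x)\le1/2$ for large $n$.

For fixed $z$ and uniform $u$, $\mathbb P(f_u(z)=0)\le2^{-k}$. Fix the internal randomness of the algorithm, and let $x$ be its output when all $N$ answers equal $1$. The actual run differs from this one with probability at most $N2^{-k}$. Since $\mathrm{CVaR}_\alpha$ dominates the mean, Markov's inequality gives $\mathbb P(F_u(x)\le1/2)\le2^{1-k}$. Thus $(N+2)2^{-k}\ge2/3$. □

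### 5.3 Results

**Theorem 4.** *Let Assumptions 1 and 2 hold. Fix $r>0$, $\alpha\in(0,1]$ and $0<\varepsilon\le\varepsilon_0(q,r)$. Let $N_n$ denote either $N_n^G(\mathcal B)$ or $N_n^L$. There are constants $c=c(q,r)>0$ and $C=C(q,r,\alpha,\varepsilon)$ such that the following hold for large $n$.*

*a. For every such density,*
$$\frac c\alpha\max\Big\{\sqrt n,\ \frac{m_n}{\log n}\Big\}\le N_n\le C\,m_n\log\frac{en}{m_n}=o(n).$$

*b. For the densities of Proposition 1,*
$$\frac c\alpha\,n^{\gamma_p}\le N_n\le C\,n^{\gamma_p}\log n,\qquad\frac c\alpha\,n^{\gamma_p}\le N_n^G(\mathcal K)\le C\,n^{\gamma_p}.$$

*c. For Gaussian noise, $(c/\alpha)\sqrt n\le N_n\le C\sqrt n$.*

*Proof.* The upper bounds follow from Theorem 2, Lemma 1 and Proposition 1.

For the lower bounds, note that $N_n^G(\mathcal B)\ge N_n^G(\mathcal K)$ and apply Theorem 3. The choice $a=2$ gives $\sqrt n$ by Lemma 1. For $a=1+1/\log n$, the inequality $s_n\ge n^{-1/2}$ gives $s_{n,a}\le s_n^{1/a}\le\sqrt e\,s_n$, which yields $m_n/\log n$. The exponent $a$ of Proposition 1 gives b. □

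**Remark 2.** The Rosenblatt transformation maps one noise law to another, but it does not preserve the additive form $x+\xi$. Theorem 4 and Proposition 4 show that the complexity changes with the law. On the cube $\mathcal K$, task (G) has complexity $\Theta(\sqrt n)$ for Gaussian noise, $\Theta(n^{2/3})$ for Laplace noise, and $\exp(\Omega(\sqrt n))$ for Gaussian noise truncated at a fixed level.

## 6 Concluding remarks

Input noise does more than smooth a bounded blackbox. When its coordinates are independent with a common positive density of finite Fisher information, it makes the cost of approximate local risk minimization sublinear in the dimension, for fixed accuracy, radius and risk level. Up to logarithms, this cost is the inverse square of the size of the largest undetectable dither. The algorithm moves within the range of such a dither, and the hard blackbox penalizes any larger move.

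Three questions are left open. Logarithmic gaps remain, except for Gaussian noise and for the cube with the densities of Proposition 1. The upper bounds are asymptotic in $n$, and their dependence on $\alpha$, $\varepsilon$ and $r$ is not matched by the lower bounds. Finally, the surrogate is minimized by exhaustive search, and it is not shown here that the same numbers of evaluations can be reached in polynomial time.

## References

[1] Andrieu, C., Chopin, N., Fincato, E., Gerber, M.: Convergence of a class of gradient-free optimisation schemes when the objective function is noisy, irregular, or both. arXiv:2512.03225 (2025)

[2] Audet, C., Bigeon, J., Couderc, R., Kokkolaras, M.: Risk-adverse optimization by Conditional Value-at-Risk and stochastic approximation. Les Cahiers du GERAD G–2022–04 (2022)

[3] Bash, B.A., Goeckel, D., Towsley, D.: Limits of reliable communication with low probability of detection on AWGN channels. IEEE Journal on Selected Areas in Communications 31(9), 1921–1930 (2013)

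[4] Bouette, C., Luzzi, L., Wang, L.: Covert communication over additive-noise channels. arXiv:2402.16475 (2024)

[5] Cartis, C., Massart, E., Otemissov, A.: Global optimization using random embeddings. arXiv:2107.12102 (2021)

[6] De, A., Mossel, E., Neeman, J.: Robust testing of low-dimensional functions. arXiv:2004.11642 (2020)

[7] Duchi, J.C., Jordan, M.I., Wainwright, M.J., Wibisono, A.: Optimal rates for zero-order convex optimization: the power of two function evaluations. IEEE Transactions on Information Theory 61(5), 2788–2806 (2015)

[8] Fan, K.: Minimax theorems. Proceedings of the National Academy of Sciences 39(1), 42–47 (1953)

[9] Kornowski, G., Shamir, O.: An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. Journal of Machine Learning Research 25 (2024)

[10] Le Cam, L.: Asymptotic Methods in Statistical Decision Theory. Springer, New York (1986)

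[11] Miasojedow, B., Zakrzewski, K.: Stochastic mollified gradient descent: zeroth-order optimization of Borel measurable objectives. arXiv:2612.07387 (2026)

[12] Nayebi, A., Munteanu, A., Poloczek, M.: A framework for Bayesian optimization in embedded subspaces. In: International Conference on Machine Learning (2019)

[13] Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)

[14] Nesterov, Y., Spokoiny, V.: Random gradient-free minimization of convex functions. Foundations of Computational Mathematics 17(2), 527–566 (2017)

[15] Shepp, L.A.: Distinguishing a sequence of random variables from a translate of itself. Annals of Mathematical Statistics 36(4), 1107–1112 (1965)

[16] Witsenhausen, H.S.: On sequences of pairs of dependent random variables. SIAM Journal on Applied Mathematics 28(1), 100–113 (1975)

[17] Yue, P., Yang, L., Fang, C., Lin, Z.: Zeroth-order optimization with weak dimension dependency. In: Conference on Learning Theory (2023)

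[18] Zolotarev, V.M.: One-Dimensional Stable Distributions. American Mathematical Society, Providence (1986)
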